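\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EL}{\mathcal{E}}
\allowdisplaybreaks

\title{Arbitrarily Small Errors in a Learned Inertia Matrix Can Destroy Global Tracking and Regulation of Lagrangian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a controller that is globally stabilizing for a learned Lagrangian keeps an ultimate error bound once the learned inertia matrix is accurate enough. With two or more degrees of freedom, the answer is negative for broad classes of controllers. Consider any smooth, forward complete dynamic controller without velocity feedthrough that gives the model a globally attracting, exponentially stable periodic or constant solution. Unless the steady-state position is constant and the controller is passive, every motion leaving the steady state is approximated by a periodic solution of a plant with arbitrarily small inertia error. Likewise, any smooth periodic memoryless controller can be stalled near any configuration where its static force takes two independent values. These errors are small in the uniform norm and in mean-square acceleration loss, but their derivatives need not be uniformly small. For linear controllers and constant model inertia, we construct errors that are small together with any number of derivatives. They defeat every non-passive design without velocity feedthrough, including every stabilizing position-feedback LQG compensator. For stabilizing proportional-derivative laws with positive damping and bounded additive terms, an ultimate bound survives such errors if and only if the stiffness matrix is symmetric. In this setting, constant-gain neural backstepping is robust exactly when its two gain matrices commute.
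\end{abstract}

\begin{IEEEkeywords}
Lagrangian systems, learned models, trajectory tracking, robustness, passivity, backstepping control.
\end{IEEEkeywords}

\section{Introduction}
Learned models of mechanical systems are increasingly placed inside feedback loops. Lagrangian neural networks (LNNs)~\cite{lutter,cranmer} fit such models to data, and structured neural controllers~\cite{khader,massaroli} obtain stability from their architecture. Qian, Xu, Ren and Wang~\cite{qian} combine the two ideas. Their neural backstepping (NBS) controller tracks globally for all weights when the model is exact, and they give an ultimate error bound when it is learned.

Guarantees for approximate models usually rest on a pointwise bound on the mismatch~\cite{qian,beckers,sanchez}. In~\cite{qian}, the force mismatch is assumed to grow at most linearly in the state. Training does not deliver such a bound, since an inertia error causes a Coriolis error that is quadratic in the velocity. This leaves a basic question: does a global guarantee for the model pass to the plant when the model is sufficiently accurate?

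Earlier work on this question falls into two groups. The first concerns passivity. Energy-shaping regulators stabilize a set point whatever the inertia~\cite{takegaki}, even from position measurements alone~\cite{berghuis}. Conversely, stability against \emph{all} passive environments forces passivity of linear systems~\cite{colgate,khong,khongkao}. For a nonlinear non-passive system, Stramigioli~\cite{stramigioli} constructs a passive environment that extracts any prescribed amount of energy. These converse results use a large class of environments and do not concern small errors in one fixed plant.

The second group gives counterexamples for particular control laws. Doyle~\cite{doyle} showed that the gain margin of an LQG design can be arbitrarily small. Zhao, Zhu and Guo~\cite{zhao} recently constructed manipulators with two or more degrees of freedom that PID control with scalar gains cannot regulate globally. It is also classical that nonsymmetric stiffness can destabilize a linear system~\cite{krechetnikov}.

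In this paper, we fix the controller first and then let the inertia error be arbitrarily small. For at least two degrees of freedom, we prove the following.
\begin{itemize}
\item Take a smooth, forward complete controller without velocity feedthrough whose nominal steady state is periodic, exponentially stable and globally attracting. Either it is a passive regulator, or small inertia errors produce periodic solutions that follow any prescribed excursion (Theorem~\ref{th:main}). Tracking a moving periodic reference always falls in the second case.
\item Velocity feedthrough does not rescue tracking. A smooth periodic memoryless controller of any gain can be stalled wherever its static force takes two independent values (Theorem~\ref{th:stall}).
\item In these two results, ``small'' refers to the uniform norm and to the training loss. For linear controllers and constant model inertia, we obtain errors that are small in any $C^k$ norm. They defeat all non-passive designs without velocity feedthrough (Theorem~\ref{th:linear}). For damped proportional-derivative (PD) laws we find the exact robustness criterion, and failure occurs on open sets of initial states (Theorem~\ref{th:pd}).
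\end{itemize}
The proofs rest on two observations. An arbitrarily small inertia error can act as a frictionless wire. A tightly coiled wire stores kinetic energy that a controller without velocity feedthrough cannot drain. The coiling is borrowed from Nash's construction of $C^1$ isometric embeddings~\cite{nash}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} treats nonlinear controllers. Section~\ref{sec:lnn} treats $C^k$-small errors and the LNN-based NBS controller. Section~\ref{sec:ex} gives two closed-form examples, and Section~\ref{sec:con} concludes.

Notations: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $|v|_M=(v^\top Mv)^{1/2}$. The supremum over $\R^n$ of all derivatives of $\Delta$ of orders $0,\dots,k$ is $\|\Delta\|_{C^k}$. A dot denotes $d/dt$, and a prime denotes the derivative in a curve parameter $s$. We write $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)^\top$. Smooth means $C^\infty$. Throughout, $n\ge2$.

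\section{Preliminaries}\label{sec:pre}
\subsection{Euler-Lagrange Equation}
An \emph{inertia} is a smooth field $M(q)$, $q\in\R^n$, of symmetric positive definite matrices. For any smooth symmetric field $M$, put
\[
\EL_M[q]=\frac{d}{dt}\big(M(q)\dot q\big)-\frac12\frac{\partial}{\partial q}\big(\dot q^\top M(q)\dot q\big).
\]
The plant is $\EL_M[q]+G(q)=u$, where $G$ is the gravitational force. The learned inertia is denoted by $\hat M$. Two facts follow by direct differentiation.

\begin{property}\label{p:energy}
$\EL_M$ is linear in $M$, and $\dot q^\top\EL_M[q]=\frac{d}{dt}\frac12|\dot q|_M^2$.
\end{property}
\begin{property}\label{p:scale}
If $M_\rho(q)=M(q/\rho)$ with $\rho>0$, then $\EL_{M_\rho}[\rho q]=\rho\,\EL_M[q]$.
\end{property}

\subsection{Controllers and Passivity}
We absorb gravity into the net force $f=u-G$. The closed loop is
\begin{equation}\label{eq:loop}
\EL_M[q]=f(t,\xi,q,\dot q),\qquad \dot\xi=g(t,\xi,q,\dot q),
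\end{equation}
with controller state $\xi\in\R^p$. Unless stated otherwise, $f$ and $g$ are smooth and $1$-periodic in $t$. This covers set points and, after rescaling time, periodic references. The controller is \emph{memoryless} if $p=0$. It has \emph{no velocity feedthrough} if
\begin{equation}\label{eq:nofeed}
f=f(t,\xi,q),\qquad g=g_0(t,\xi,q)+g_1(t,\xi,q)\dot q .
\end{equation}
Every position-feedback controller has this form. So does a law that is affine in the velocity and acts through an actuator lag.

\begin{assumption}\label{as}
The $\xi$-equation is forward complete for every smooth $q(\cdot)$. For $M=\hat M$, system~\eqref{eq:loop} has a $1$-periodic, possibly constant, solution $z^*=(q^*,\dot q^*,\xi^*)$. This solution attracts all solutions, and its Floquet multipliers lie in the open unit disc.
\end{assumption}

A \emph{test path} is a smooth curve $a:[0,L]\to\R^n$ with $a(0)=q^*(0)$ and $\dot a(0)=\dot q^*(0)$. Drive the controller along $a$, starting from $\xi^*(0)$. The external force that makes the nominal loop follow $a$ is $d_a=\EL_{\hat M}[a]-f$. The energy it extracts is
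\begin{equation}\label{eq:w}
w(a)=-\int_0^L d_a^\top\dot a\,dt=\int_0^Lf^\top\dot a\,dt-\Big[\tfrac12|\dot a|^2_{\hat M}\Big]_0^L .
\end{equation}
The controller is \emph{passive} if $w(a)\le0$ for all test paths. When $q^*$ is constant, this is the usual condition that $\int_0^Lf^\top\dot a\,dt\le0$ from rest. Indeed, the final velocity can be set to zero with an arbitrarily small change of that integral.

\subsection{Errors of a Learned Inertia}
\begin{definition}\label{def:latent}
A smooth periodic pair $(q,\xi)$ is a \emph{latent solution} for the inertia $M$ if there is a constant $\Lambda$ with the following property. For every $\varepsilon>0$, the pair solves~\eqref{eq:loop} for some inertia $M+\Delta$, where
\[
\|\Delta\|_{C^0}\le\varepsilon,\qquad\|\Delta\|_{C^1}\le\Lambda,
\]
and $\Delta$ is supported within distance $\varepsilon$ of the curve $q$.
\end{definition}

LNNs are trained on the mean-square error of the predicted acceleration~\cite{cranmer,qian}. On compact sets of $(q,\dot q,u)$, the accelerations under $M$ and $M+\Delta$ differ by an amount that stays bounded as $\varepsilon\to0$. They differ only on a set whose measure tends to zero. Hence the loss tends to zero for every compactly supported sampling density. Our curves can also be chosen to miss any finite set of configurations, and then $\Delta$ has no effect on a given training set.

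\section{Main Results}\label{sec:main}
Section~\ref{sec:wire} reduces the construction of latent solutions to motion on a wire. Section~\ref{sec:dyn} applies this to dynamic controllers, and Section~\ref{sec:static} to memoryless ones.

\subsection{Inertia Errors as Frictionless Wires}\label{sec:wire}
Call a smooth closed curve \emph{generic} if its velocity never vanishes, it visits no point more than twice in a period, and the two velocities at each double point are linearly independent.

\begin{lemma}\label{lem:wire}
Let $(q,\xi)$ be smooth, have integer period $T$, and satisfy $\dot\xi=g$. If $q$ is generic and $\frac{d}{dt}\frac12|\dot q|_M^2=f^\top\dot q$, then $(q,\xi)$ is latent for $M$.
\end{lemma}
\begin{proof}
Put $d=\EL_M[q]-f$. By Property~\ref{p:energy}, $d^\top\dot q=0$, and it suffices to arrange $\EL_\Delta[q]=-d$. For scalar functions $h$ and $\varphi$, differentiation gives
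\begin{equation}\label{eq:rankone}
\EL_{h\nabla\varphi\nabla\varphi^\top}[q]=\frac{d}{dt}(h\dot\varphi)\,\nabla\varphi-\frac12\dot\varphi^2\,\nabla h ,
\end{equation}
where $\dot\varphi=\nabla\varphi^\top\dot q$.

For each time $t_0$, choose a small chart $(\varphi,y)\in\R\times\R^{n-1}$ around $q(t_0)$ in which $q(t)=(t,0)$ on an interval containing $t_0$. If $q(t_0)$ is a double point, independence of the velocities lets us make $\varphi$ constant on the second branch. We take the chart so small that it meets no other part of the curve. Finitely many of these intervals cover $\R/T\mathbb Z$. Let $\{\chi_j\}$ be a partition of unity subordinate to them.

In chart $j$, set
\[
h_j=\big(b_j(\varphi_j)^\top y\big)\,\chi(y/\ell),
\]
where $\chi$ is a fixed cutoff equal to one near $0$ and $\ell>0$ is small. Since $d^\top\dot q=0$, we can choose $b_j$ so that $\nabla h_j=2\chi_jd$ on the arc $y=0$. Let $\Delta=\sum_jh_j\nabla\varphi_j\nabla\varphi_j^\top$.

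On arc $j$ we have $h_j=0$ and $\dot\varphi_j=1$, so~\eqref{eq:rankone} equals $-\chi_jd$. On a second branch we have $\dot\varphi_j\equiv0$, so~\eqref{eq:rankone} vanishes. Summing over $j$ gives $\EL_\Delta[q]=-d$. As $\ell\to0$, the size of $\Delta$ and the width of its support are $O(\ell)$, while its first derivatives stay bounded.
\end{proof}

Let $c(s)$ be a smooth curve of integer period $T$ with $c'\ne0$. Let the plant slide along $c$ without friction. Time $t$, the controller state and the kinetic energy $K>0$ then obey
\begin{equation}\label{eq:wire}
t'=\frac{|c'|_{M(c)}}{\sqrt{2K}},\qquad \xi'=g\,t',\qquad K'=f^\top c',
\end{equation}
with $f$ and $g$ evaluated at $(t,\xi,c,c'/t')$. Write $y=(t,\xi,K)$ and define the \emph{defect}
\[
\Psi(y_0,c)=y(T)-y_0-(T,0,0),\qquad y(0)=y_0 .
\]
A zero of $\Psi$ is \emph{regular} if $D\Psi$ is onto, where $y_0$ and the smooth periodic curve $c$ are both varied.

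\begin{lemma}\label{lem:generic}
Arbitrarily $C^1$-close to a regular zero of $\Psi$ there is a zero whose curve is generic and misses a prescribed finite set. For such a zero, let $s(t)$ be the inverse of $t(s)$. Then $(c(s(t)),\xi(s(t)))$ is a $T$-periodic latent solution for $M$.
\end{lemma}
\begin{proof}
Write~\eqref{eq:wire} as $y'=A(y,c,c')$. The partial derivatives $A_y,A_c,A_v$ along the given solution are $T$-periodic. Fix a finite-dimensional space $\mathcal X$ of smooth variations on which $D\Psi$ is bijective.

Given a smooth periodic $\eta$, vary $c$ by $\eta$ and $y_0$ by $A_v(0)\eta(0)$. If $\delta y$ is the resulting variation of $y$, then $\zeta=\delta y-A_v\eta$ satisfies
\[
\zeta'=A_y\zeta+\big(A_yA_v+A_c-(A_v)'\big)\eta,\qquad\zeta(0)=0 .
\]
The variation of $\Psi$ is $\zeta(T)=O(\|\eta\|_{L^1})$. Subtracting an element of $\mathcal X$ gives an element of $\ker D\Psi$ whose curve component differs from $\eta$ by $O(\|\eta\|_{L^1})$ in $C^1$.

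The values of $\eta$ and $\eta'$ at up to three distinct parameters can be prescribed with $\|\eta\|_{L^1}$ arbitrarily small. So the linear map from $\ker D\Psi$ to these values has dense range. It is therefore onto.

Since $c'\neq0$, there is $s_0>0$ such that no curve $C^1$-close to $c$ takes the same value at two distinct parameters less than $s_0$ apart. The $s_0$-separated tuples of at most three parameters form a compact set. Hence one finite-dimensional subspace $\mathcal N\subset\ker D\Psi$ has the above surjectivity at all of them. The implicit function theorem on $\mathcal N\oplus\mathcal X$ gives a smooth family of zeros, with curves $c_\nu$, indexed by small $\nu\in\mathcal N$. At each separated tuple, the values of $c_\nu$ and $c_\nu'$ depend submersively on $\nu$.

There are three events to exclude. Meeting a prescribed point imposes $n$ conditions on one parameter. A double point with parallel velocities imposes $2n-1$ conditions on two parameters. A triple point imposes $2n$ conditions on three parameters. As $n\ge2$, the conditions outnumber the parameters in each case. By Sard's theorem, almost every small $\nu$ avoids all three events.

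Finally, a zero of $\Psi$ extends smoothly by $y(s+T)=y(s)+(T,0,0)$. By~\eqref{eq:wire}, the motion $q(t)=c(s(t))$ satisfies $\frac12|\dot q|_M^2=K$, $\dot K=f^\top\dot q$ and $\dot\xi=g$. Lemma~\ref{lem:wire} applies.
\end{proof}

\subsection{Controllers Without Velocity Feedthrough}\label{sec:dyn}
We first embed any test path in a cycle over which the controller does no net work. For a $T$-periodic $C^1$ curve $\gamma$, drive the controller along $\gamma$ from $\xi_0$ and put
\[
\Theta(\xi_0,\gamma)=\Big(\xi(T)-\xi_0,\ \int_0^Tf^\top\dot\gamma\,dt\Big)\in\R^{p+1}.
\]

\begin{lemma}\label{lem:cycle}
Let Assumption~\ref{as} hold and let the controller be non-passive. For each test path $a$ on $[0,L]$ and each $\delta>0$, there are an integer $T\ge L$ and an affine family $(\xi_\lambda,\gamma_\lambda)$, $\lambda\in\R^{p+1}$, such that
\begin{enumerate}
\item each $\gamma_\lambda$ is smooth and $T$-periodic, and $|\gamma_0-a|<\delta$ on $[0,L]$;
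\item the map $\lambda\mapsto\Theta(\xi_\lambda,\gamma_\lambda)$ vanishes at $\lambda=0$ and has invertible derivative there.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: balancing the work.} Take a test path $a_+$ with $w(a_+)>0$, and let $a_\theta=q^*+\theta(a_+-q^*)$. The function $w(a_\theta)$ is smooth and vanishes at $\theta=0$. By the mean value theorem, there is $\theta_0$ at which it is positive and has nonzero derivative. Choose an integer $N\ge1$ with $w(a)+Nw(a_{\theta_0})>0$.

The function $w$ takes every negative value. To see this, modify $q^*$ on a short final part of $[0,1]$ so that its final velocity is a given large vector. The velocity can be kept bounded as that part shrinks. The last integral in~\eqref{eq:w} then changes arbitrarily little, so $w$ is unbounded below. The intermediate values are attained on the segment joining this path to $q^*$. Hence there is a test path $a_-$ such that
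\[
W(\theta)=w(a)+Nw(a_\theta)+w(a_-)
\]
satisfies $W(\theta_0)=0$ and $\partial_\theta W(\theta_0)\ne0$.

\emph{Step 2: closing the cycle.} Apply to the nominal loop $\EL_{\hat M}[q]=f+d$ the force $d_a$, then $N$ copies of $d_{a_\theta}$, then $d_{a_-}$. Extend each force by zero to a slot of integer length $\tau$, and let $T=(N+2)\tau$.

Let $\mathcal B$ be a small closed ball around $z^*(0)$ and $\mathcal I$ a small closed interval around $\theta_0$. For data in $\mathcal B\times\mathcal I$, the solution exists during each pulse, and its states at the next integer time form a compact set. By Assumption~\ref{as}, finitely many unforced periods bring this set into a neighbourhood of $z^*(0)$ on which the period map contracts in a suitable norm. So each slot map converges in $C^1(\mathcal B\times\mathcal I)$ to the constant $z^*(0)$ as $\tau\to\infty$.

For large $\tau$, the composite $P$ of the slot maps is therefore a contraction of $\mathcal B$. Its fixed point gives a $T$-periodic forced solution for each $\theta$. The state at the start of every slot tends to $z^*(0)$ in $C^1(\mathcal I)$. By Property~\ref{p:energy} and periodicity,
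\[
\int_0^Tf^\top\dot q\,dt=-\int_0^Td^\top\dot q\,dt ,
\]
and the right side converges to $W$ in $C^1(\mathcal I)$. For large $\tau$ it thus has a simple zero near $\theta_0$. The corresponding solution is a zero of $\Theta$ whose curve is $C^1$ and within $\delta$ of $a$ on $[0,L]$.

\emph{Step 3: surjectivity.} Differentiating the periodic solution in $\theta$ shows that $(0,1)$ lies in the range of $D\Theta$. Given $b\in\R^p$, solve $(D_zP-I)\delta z=(0,0,b)$. The linearized solution starting at $\delta z$ has a periodic $C^1$ position component $\delta q$. The first component of $D\Theta(\delta\xi(0),\delta q)$ is $b$. So $D\Theta$ is onto.

Smooth curves are dense in $C^1$. We can therefore choose $p+1$ smooth variations on whose span $D\Theta$ is bijective. Replace the curve by a close smooth approximation, and restore $\Theta=0$ along this span by the implicit function theorem. This gives the required family.
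\end{proof}

\begin{theorem}\label{th:main}
Let $n\ge2$, and consider a controller of the form~\eqref{eq:nofeed} that satisfies Assumption~\ref{as}. Suppose that $q^*$ is nonconstant or that the controller is not passive. Let $M$ be any inertia, for example $\hat M$. Then for every test path $a$ on $[0,L]$ and every $\delta>0$, there is a latent solution for $M$ with
\[
|q(t)-a(t)|<\delta\ \text{ on }[0,L],\qquad |\dot q(t)|>1/\delta\ \text{ for all }t .
\]
\end{theorem}
\begin{proof}
If $q^*$ is nonconstant, apply the force $d=-\theta\dot q^*$ to the nominal loop on $[0,1]$, starting from $z^*(0)$. The resulting test path has
\[
w=\theta\int_0^1|\dot q^*|^2dt+O(\theta^2)>0
\]
for small $\theta>0$. So the controller is non-passive in both cases. Take the family of Lemma~\ref{lem:cycle}.

Let $\omega\to\infty$ through multiples of $2\pi$, and put $\sigma=\omega^{1/3}$. Define the coiled wire
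\[
c=\gamma_\lambda+\eta,\qquad \eta(s)=\sigma^{-2}M(\gamma_\lambda(s))^{-1/2}e(\omega s).
\]
Then $\eta=O(\sigma^{-2})$ and $|c'|_{M(c)}=\sigma(1+O(\sigma^{-1}))$. In particular $c'\ne0$. Start~\eqref{eq:wire} from
\[
t(0)=0,\qquad\xi(0)=\xi_\lambda,\qquad K(0)=\frac{\sigma^2}{2\mu^2},
\]
where $\mu$ is a parameter near $1$. In this proof, each $O(\cdot)$ is uniform in $s$ and on compact sets, and also holds for first derivatives in the state and in $(\lambda,\mu)$.

Use the state $x=(t,\xi,K-K(0))$. By~\eqref{eq:nofeed},
\[
x'=\alpha(x,c)\,t'+\beta(x,c)\,c',\qquad t'=\mu+O(\sigma^{-1}),
\]
where $\alpha$ has the blocks $1,g_0,0$ and $\beta$ has the blocks $0,g_1,f^\top$. Neither $\alpha$ nor $\beta$ depends on $\sigma$. The near-identity substitution $\tilde x=x-\beta(x,c)\eta$ gives
\[
\tilde x'=\alpha\,t'+\beta\,\gamma_\lambda'-(\beta_xx'+\beta_cc')\,\eta .
\]
Since $x'$ and $c'$ are $O(\sigma)$ and $\eta=O(\sigma^{-2})$, we obtain
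\begin{equation}\label{eq:limit}
\tilde x'=\mu\,\alpha(\tilde x,\gamma_\lambda)+\beta(\tilde x,\gamma_\lambda)\gamma_\lambda'+O(\sigma^{-1}).
\end{equation}

By continuous dependence, the defect $\Psi$ converges in $C^1$, as a function of $(\lambda,\mu)$ near $(0,1)$, to the defect of~\eqref{eq:limit} without its error term. The first component of this limit is $(\mu-1)T$. At $\mu=1$, its other components are $\Theta(\xi_\lambda,\gamma_\lambda)$. So the limit vanishes at $(0,1)$ and has invertible derivative there.

For large $\sigma$, the defect therefore has a regular zero with $(\lambda,\mu)\to(0,1)$. Along these zeros, $t(s)-s\to0$, $c-\gamma_0\to0$ and $K\to\infty$, all uniformly in $s$. Fix a large $\sigma$ and apply Lemma~\ref{lem:generic} with a sufficiently small perturbation. The resulting latent solution has both stated properties.
\end{proof}

The test path may go arbitrarily far from $q^*$. Hence no ultimate bound on the position error, or on the velocity error, holds throughout any $C^0$ ball of inertias. The exception for passive regulators is needed, since the position feedback of~\cite{berghuis} regulates globally without using the inertia. Theorem~\ref{th:main} shows that, within the class considered, passivity is already forced by an arbitrarily small uncertainty about a single plant.

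\subsection{Memoryless Tracking Controllers}\label{sec:static}
Direct velocity feedback can drain a fast coil. A slow coil, however, loses so little energy that the motion of the reference can sustain it.

\begin{theorem}\label{th:stall}
Let $n\ge2$, let $M$ be any inertia, and let $f(t,q,\dot q)$ be smooth and $1$-periodic in $t$. Suppose that $f(t_1,q_0,0)$ and $f(t_2,q_0,0)$ are linearly independent for some $t_1,t_2$. Then for every $\delta>0$ there is a $1$-periodic latent solution for $M$ with
\[
|q(t)-q_0|+|\dot q(t)|<\delta\quad\text{for all }t .
\]
\end{theorem}
\begin{proof}
Shift time so that $t_1=0$. Put
\[
F(t)=f(t,q_0,0),\qquad B(t)=-\partial_{\dot q}f(t,q_0,0),
\]
and $R=M(q_0)^{-1/2}$. Let $r(t)$ be the mean over $\theta$ of $e(\theta)^\top RB(t)Re(\theta)$.

\emph{Step 1: a limit system.} For smooth $1$-periodic functions $x(s)\in\R^n$ and $\sigma(s)>0$, take
\[
c=q_0+\rho^2x+\eta,\qquad\eta=\rho^3\sigma(s)Re(s/\rho^2),
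\]
where $\rho\to0$ with $\rho^{-2}$ a multiple of $2\pi$. Write $K=\rho^2E$ and $e_\perp=e(s/\rho^2+\pi/2)$. Then $c'=\rho\sigma Re_\perp+O(\rho^2)$ and $f=F(t)-B(t)c'/t'+O(\rho^2)$. Replace $E$ by $E-\rho^{-2}F(t)^\top\eta$, which changes it by $O(\rho)$. System~\eqref{eq:wire} becomes
\begin{align*}
t'&=\sigma/\sqrt{2E}+O(\rho),\\
E'&=F(t)^\top x'-\sigma\sqrt{2E}\;e_\perp^\top RB(t)Re_\perp+O(\rho).
\end{align*}
These estimates hold on compact subsets of $E>0$. They also hold for first derivatives in $(t,E)$ and in any finitely many parameters of $(x,\sigma)$. Apply first-order averaging on $[0,1]$ to this system and its variational equations. The defect in $(t,E)$ converges, in $C^1$ with respect to those parameters, to the defect of
\begin{equation}\label{eq:avg}
t'=\sigma/\sqrt{2E},\qquad E'=F(t)^\top x'-r(t)\,\sigma\sqrt{2E}.
\end{equation}

\emph{Step 2: a zero of the limit defect.} Call a smooth periodic vector function \emph{neutral} if it is orthogonal to $F(s)$ for all $s$. The means of neutral functions form a subspace. Concentrating such functions near $t_1$ or $t_2$ shows that it contains $F(t_1)^\perp$ and $F(t_2)^\perp$. So it is all of $\R^n$.

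Choose a smooth periodic scalar function $b$, supported where $F\ne0$, with $\int_0^1b=2\int_0^1r$. Then $\bar E(s)=\exp\int_0^s(b-2r)$ is positive and periodic. Let $\sigma=\sqrt{2\bar E}$. Let $x'$ be $b\bar EF/|F|^2$ plus a neutral function that makes its mean zero. Then $x$ is periodic, and $(t,E)=(s,\bar E(s))$ solves~\eqref{eq:avg} with zero defect.

\emph{Step 3: regularity.} Let $\chi\ge0$ be a smooth bump of unit mass, concentrated just before $s=1$. Varying $\sigma$ by $\chi$ changes the defect, to first order, by approximately $(1/\sigma(0),-r(0)\sigma(0))$. Next vary $x'$ by $\chi F$, plus a neutral function that keeps the mean zero. The neutral part has no first-order effect, so the change is approximately $(0,|F(0)|^2)$. For a sufficiently concentrated bump, the two changes are independent.

Hence $\Psi$ has a regular zero for small $\rho$, with $c-q_0=O(\rho^2)$ and $K=O(\rho^2)$. Lemma~\ref{lem:generic} completes the proof.
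\end{proof}

The theorem places no restriction on the gains or on the growth of the damping. Its hypothesis can be checked by two evaluations of the controller.

\section{Smooth Model Errors and LNN-Based Controllers}\label{sec:lnn}
The constant $\Lambda$ in Definition~\ref{def:latent} may be large. For linear controllers, Property~\ref{p:scale} lets us trade large derivatives for large amplitude. In this section $\hat M$ is constant, except where stated.

\subsection{Linear Dynamic Controllers}
\begin{theorem}\label{th:linear}
Let $n\ge2$ and let $\hat M$ be constant. Let $f(\xi,q)$ and $g(\xi,q,\dot q)$ be linear, with a Hurwitz nominal closed loop. If the controller is not passive, then for all $k\ge0$ and $\varepsilon>0$ there is an inertia $\hat M+\Delta$, with $\|\Delta\|_{C^k}\le\varepsilon$, for which~\eqref{eq:loop} has periodic solutions $q_j$ with $\min_t|q_j(t)|\to\infty$.

In particular, this holds for every stabilizing controller of the form $\dot\xi=A\xi+Bq$, $f=C\xi$.
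\end{theorem}
\begin{proof}
Theorem~\ref{th:main} gives a latent solution $(q,\xi)$ for $\hat M$. By Lemma~\ref{lem:generic}, its curve may be taken to miss $0$. Choose a corresponding error $\Delta_0$ with $\|\Delta_0\|_{C^0}\le\varepsilon$. We may assume that the curve and the support of $\Delta_0$ lie in an annulus $\mathcal A=\{r_1<|q|<r_2\}$ with $r_1>0$. Choose $\rho_j\uparrow\infty$ so that the annuli $\rho_j\mathcal A$ are disjoint, and set
\begin{equation}\label{eq:sum}
\Delta(q)=\sum_{j\ge1}\Delta_0(q/\rho_j).
\end{equation}
Derivatives of order $i\ge1$ are $O(\rho_1^{-i})$, so $\|\Delta\|_{C^k}\le\varepsilon$ for large $\rho_1$. By Property~\ref{p:scale} and linearity, each $(\rho_jq,\rho_j\xi)$ is a solution.

For the last claim, passivity would make $Z(s)=-C(sI-A)^{-1}B/s$ positive real. Since the controller stabilizes, $Z\not\equiv0$. Its leading term at infinity is $Z_is^{-i}$ with $i\ge2$. Choose a complex vector $v$ with $v^*Z_iv\ne0$. Then $\operatorname{Re}v^*Z(s)v<0$ far out on some ray in the open right half-plane, a contradiction.
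\end{proof}

Thus every stabilizing position-feedback LQG compensator for $\hat M\ddot q=u$ has zero global margin against smooth inertia errors. In~\cite{doyle}, by comparison, each design has a positive gain margin, which becomes small only along a family of designs.

\subsection{An Exact Criterion for PD Laws}
We now allow velocity feedthrough and consider
\begin{equation}\label{eq:pd}
f=-K_pq-K_d\dot q+h(t,q,\dot q).
\end{equation}
Here $h$ is bounded, continuous and locally Lipschitz in the state, and it need not be periodic. It may contain the reference, the feedforward, a disturbance, a gravity error and a bounded neural network.

\begin{theorem}\label{th:pd}
Let $n\ge2$ and let $\hat M$ be constant. Suppose that $K_d+K_d^\top>0$ and that $\hat M\ddot q+K_d\dot q+K_pq=0$ is asymptotically stable.
\begin{enumerate}
\item Suppose $K_p=K_p^\top$. For every uniformly positive definite inertia $M$ with $\|M\|_{C^1}<\infty$, all solutions under~\eqref{eq:pd} have a common ultimate bound.
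\item Suppose $K_p\ne K_p^\top$. For all $k\ge0$ and $\varepsilon>0$ there is an inertia $\hat M+\Delta$, independent of $h$, with $\|\Delta\|_{C^k}\le\varepsilon$ and the following property. For every $R$, a nonempty open set of initial states has $|q(t)|\ge R$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial $\det(\hat Ms^2+K_ds+K_p)$ has no root in $[0,\infty)$, so $\det K_p>0$.

1) The energy $\frac12|\dot q|_{\hat M}^2+\frac12q^\top K_pq$ of the unforced nominal system does not increase and tends to zero. It is therefore nonnegative, and $K_p>0$. We use a normalized cross term, as in~\cite{whitcomb}:
\[
V=\tfrac12|\dot q|_M^2+\tfrac12q^\top K_pq+\theta\,\frac{\dot q^\top Mq}{\sqrt{1+|q|^2}} .
\]
This function is radially unbounded. Since $\frac{d}{dt}(M\dot q)=f+O(|\dot q|^2)$, there are constants $c_0,C>0$, independent of $\theta>0$, with
\[
\dot V\le-c_0|\dot q|^2+C|\dot q|+\theta\big(-c_0|q|+C+C|\dot q|^2\big).
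\]
For $\theta=c_0/(2C)$ we have $\dot V\le-1$ outside a compact set, which proves the claim.

2) We first take $h=0$ and construct a stable limit cycle.

\emph{Step 1: a curve along which the spring always pushes forward.} There is a plane on which the orthogonal compression $P$ of $K_p$ is nonsymmetric and has $\det P>0$. For $n=2$, take $P=K_p$. For $n\ge3$, write $K_p=S+N$ with $S$ symmetric and $N\neq0$ skew. On any plane, $\det P$ is the determinant of the compression of $S$ plus the square of the off-diagonal entry of the compression of $N$. If $S$ is definite on some plane, take a nearby plane on which the compression of $N$ is nonzero. Otherwise $S$ has at most one eigenvalue of each sign, so it has a null vector $v$. Then $Nv=K_pv\ne0$, and the span of $v$ and $Nv$ works.

Let $J$ be the quarter turn in this plane. Since $\operatorname{tr}(JP)\ne0$, some real $\alpha$ makes $(\alpha J-I)P$ traceless. Its determinant is $(1+\alpha^2)\det P>0$, so its nonzero orbits are ellipses. Along them, the velocity has inner product $|Pq|^2>0$ with $-K_pq$.

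Parametrize one ellipse $c$ by $\hat M$-arclength. On this wire, the speed $\sigma$ obeys
\[
\sigma\sigma'=-c'^\top K_pc-\sigma\,c'^\top K_dc' .
\]
The right side is positive for small $\sigma$ and negative for large $\sigma$. So the return map sends a compact interval of positive speeds into itself and has a fixed point. This gives an embedded periodic motion $\bar q(t)$, of period $T$ say. The loop is autonomous, so Lemma~\ref{lem:wire} applies whatever the period. It gives an inertia $M_1$, arbitrarily $C^0$-close to $\hat M$, for which $\bar q$ is a solution.

\emph{Step 2: making the orbit attracting.} The normal bundle of the ellipse is trivial. Choose tubular coordinates $(x,y)\in(\R/T\mathbb Z)\times\R^{n-1}$ in which $\bar q(t)=(t,0)$ and $M_1=\operatorname{diag}(m(x),I)$ on $y=0$. Add to the kinetic energy the term
\[
-\tfrac12\kappa^2|y|^2\chi(y/\ell)\,\dot x^2 ,
\]
with the cutoff $\chi$ of Lemma~\ref{lem:wire}. This acts as a stiff constraint in the sense of~\cite{rubin}. The motion $\bar q$ remains a solution. The only change in its variational equation is a term $\kappa^2y$ in the normal components, whatever the value of $\ell$.

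In the variational equation, the coefficient of the velocity is $\operatorname{diag}(\dot m,0)$, plus a skew matrix, plus a matrix congruent to $K_d$. The time shift $(\delta x,y)=(1,0)$ is a solution, so $\delta x$ itself does not appear. With $\nu_0=m\,\delta\dot x$, the tangential equation is
\[
\dot\nu_0=-b(t)\nu_0+a(t)^\top\dot y+O(|y|),\qquad b(t)>0 .
\]
Setting $\nu=\nu_0-a^\top y$ gives
\begin{align*}
\dot\nu&=-b(t)\nu+O(|y|),\\
\ddot y+\kappa^2y&=-B(t)\dot y+O(|\nu|+|y|).
\end{align*}
All coefficients on the right are periodic and independent of $\kappa$. Moreover $b\ge\beta$ and $B+B^\top\ge2\beta I$ for some $\beta>0$. For $\Gamma\ge1$, let
\[
V=\tfrac\Gamma2\nu^2+\tfrac12|\dot y|^2+\tfrac12\kappa^2|y|^2+\tfrac\beta2y^\top\dot y .
\]
Then, with $C$ independent of $\Gamma$ and $\kappa$,
\begin{align*}
\dot V\le{}&-\Gamma\beta\nu^2-\tfrac\beta2|\dot y|^2-\tfrac\beta2\kappa^2|y|^2+C|\nu||\dot y|\\
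&+C|y|\big(\Gamma|\nu|+|\dot y|+|y|\big).
\end{align*}
Choose $\Gamma$ large and then $\kappa$ large. Then $V$ is positive definite and $\dot V$ is negative definite. So all Floquet multipliers other than the trivial one lie in the open unit disc, and the orbit is asymptotically stable. Finally, choose $\ell$ so small that the total error $\Delta_0$ has $\|\Delta_0\|_{C^0}\le\varepsilon$ and $\hat M+\Delta_0$ is positive definite.

\emph{Step 3: scaling.} An asymptotically stable orbit has a smooth Lyapunov function~\cite{wilson}. A small sublevel set $\mathcal U$ is a compact neighbourhood of the orbit, and the vector field points strictly inward on its boundary. We may assume that the position projection of $\mathcal U$ and the support of $\Delta_0$ lie in an annulus $\mathcal A$ bounded away from $0$. Define $\Delta$ by~\eqref{eq:sum}, with $\rho_1$ so large that $\|\Delta\|_{C^k}\le\varepsilon$.

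Now restore $h$. In the variables $(q,\dot q)/\rho_j$, the loop on $\mathcal U$ is that of Step~2 with the additional force $h/\rho_j$. This force tends to zero uniformly. Hence $\rho_j\mathcal U$ is forward invariant for all large $j$.
\end{proof}

\subsection{The LNN-Based NBS Controller}
With $z_1=q-q^d$, $\phi=\dot q^d-\nabla\Phi(z_1)$ and $z_2=\dot q-\phi$, the controller of~\cite{qian} is
\[
u=\hat G+\hat M\dot\phi+\hat C\phi-\nabla\Phi(z_1)-D(z_2)z_2 ,
\]
where $\hat C$ and $\hat G$ are the learned Coriolis and gravity terms. It is memoryless. For smooth networks and a smooth periodic reference, Theorem~\ref{th:stall} therefore applies at every $q_0$ that satisfies its independence condition. This holds for all weights, and $\hat M$ need not be constant.

The architecture of~\cite{qian} also contains the constant-gain case, in which $\Phi=\frac12z_1^\top Hz_1$ and $H,D$ are constant symmetric positive definite matrices.

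\begin{corollary}\label{cor}
Consider the constant-gain NBS controller with $n\ge2$ and constant $\hat M$. Let $\hat G-G$ be bounded, and let $q^d$ be smooth and bounded together with its first two derivatives. Suppose $D$ is large enough that $\hat MH+H\hat M+2D>0$. Fix $k\ge1$. The tracking error has an ultimate bound, independent of the initial state, for every inertia sufficiently $C^k$-close to $\hat M$ if and only if $DH=HD$.
\end{corollary}
\begin{proof}
The net force has the form~\eqref{eq:pd} with $K_p=(I+D)H$ and $K_d=\hat MH+D$. The nominal system is asymptotically stable, because $\Phi+\frac12|z_2|_{\hat M}^2$ has derivative $-|Hz_1|^2-z_2^\top Dz_2$. The matrix $K_p$ is symmetric exactly when $DH=HD$. Apply Theorem~\ref{th:pd}.
\end{proof}

Multiplying $D$ and $H$ by large numbers does not make them commute, so high gain does not remove the failure. Theorem~4 of~\cite{qian} assumes linear growth of the mismatch, with gains that dominate it, and is not contradicted. Corollary~\ref{cor} shows that accuracy of the learned inertia in a $C^k$ norm cannot replace that assumption.

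\section{Examples}\label{sec:ex}
Let $n=2$, $G=0$, $\hat M=I$ and $M=m(|q|)I$, with $m(\rho)=1$ and slope $m_1$ at radius $\rho$. For uniform rotation at rate $\omega$ on the circle of radius $\rho$,
\begin{equation}\label{eq:circle}
\EL_M[q]=-\omega^2\big(1+\tfrac12\rho m_1\big)q .
\end{equation}

\subsection{Observer-Based Regulation}
Apply the compensator $u=-\frac{4s+1}{s^2+4s+6}\,q$ to each coordinate. All nominal closed-loop poles are at $-1$. At $\omega=\sqrt5$ the fraction equals one, so $u=-q$ in periodic operation. By~\eqref{eq:circle}, the circle is a solution when $m_1=-8/(5\rho)$. This is achieved by
\[
m(r)=1-\frac{8}{5\rho}(r-\rho)\,\chi(r-\rho),
\]
where $\chi$ is a fixed cutoff equal to one near $0$. The error and each of its derivatives are $O(1/\rho)$.

\subsection{NBS Tracking of a Circle}
Identify $\R^2$ with $\mathbb C$, and take $q^d=\exp(it)$ and $H=D=I$. The NBS force is
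\[
f=(1+2i)\exp(it)-2q-2\dot q .
\]
For $0<\rho<1$, choose the phase $\vartheta$ so that $(1+2i)\exp(-i\vartheta)=\sqrt{5-4\rho^2}+2i\rho$. Along $q=\rho\exp(i(t+\vartheta))$ the force is radial, with outward component $\sqrt{5-4\rho^2}-2\rho$. By~\eqref{eq:circle}, this motion is a solution when
\[
m_1=2\big(\rho-\sqrt{5-4\rho^2}\big)/\rho^2 .
\]
This slope is compatible with an arbitrarily small value of $\sup|m-1|$. For small $\rho$, the plant stays near the centre while the reference goes around the unit circle.

\section{Conclusions}\label{sec:con}
With two or more degrees of freedom, an accurate learned inertia does not by itself transfer a global guarantee from the model to the plant. Among controllers without velocity feedthrough that satisfy Assumption~\ref{as}, only passive regulators can keep an ultimate bound throughout a $C^0$ ball of inertias. Smooth periodic memoryless trackers can be stalled wherever their static force takes two independent values. For constant model inertia, non-passive linear controllers without velocity feedthrough fail even under $C^k$-small errors, and damped PD laws survive such errors exactly when their stiffness is symmetric.

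The errors constructed here are general smooth fields on $\R^n$, and they need not correspond to changing the link parameters of a given robot. We have proved attraction only for the orbits of Theorem~\ref{th:pd}. Whether the orbits of Theorems~\ref{th:main}--\ref{th:linear} can be made attracting remains open.

\begin{thebibliography}{99}
\bibitem{lutter} M. Lutter, C. Ritter, and J. Peters, ``Deep Lagrangian networks: Using physics as model prior for deep learning,'' in \emph{Proc. ICLR}, 2019.
\bibitem{cranmer} M. Cranmer, S. Greydanus, S. Hoyer, P. Battaglia, D. Spergel, and S. Ho, ``Lagrangian neural networks,'' arXiv:2003.04630, 2020.
\bibitem{khader} S. A. Khader, H. Yin, P. Falco, and D. Kragic, ``Learning deep energy shaping policies for stability-guaranteed manipulation,'' arXiv:2103.16432, 2021.
\bibitem{massaroli} S. Massaroli, M. Poli, F. Califano, J. Park, A. Yamashita, and H. Asama, ``Optimal energy shaping via neural approximators,'' arXiv:2101.05537, 2021.
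\bibitem{qian} J. Qian, L. Xu, X. Ren, and X. Wang, ``Structured deep neural network-based backstepping trajectory tracking control for Lagrangian systems,'' arXiv:2403.00381, 2024.
\bibitem{beckers} T. Beckers, D. Kuli\'c, and S. Hirche, ``Stable Gaussian process based tracking control of Euler-Lagrange systems,'' arXiv:1806.07190, 2018.
\bibitem{sanchez} S. Sanchez-Escalonilla, S. Zoboli, and B. Jayawardhana, ``Robust neural IDA-PBC: Passivity-based stabilization under approximations,'' arXiv:2409.16008, 2024.
\bibitem{takegaki} M. Takegaki and S. Arimoto, ``A new feedback method for dynamic control of manipulators,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 103, pp. 119--125, 1981.
\bibitem{berghuis} H. Berghuis and H. Nijmeijer, ``Global regulation of robots using only position measurements,'' \emph{Syst. Control Lett.}, vol. 21, pp. 289--293, 1993.
\bibitem{colgate} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, pp. 65--88, 1988.
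\bibitem{khong} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, 2018, arXiv:1707.00148.
\bibitem{khongkao} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600, 2019.
\bibitem{stramigioli} S. Stramigioli, ``Energy-aware robotics,'' in \emph{Mathematical Control Theory I}. Springer, 2015, pp. 37--50.
\bibitem{doyle} J. C. Doyle, ``Guaranteed margins for LQG regulators,'' \emph{IEEE Trans. Autom. Control}, vol. 23, pp. 756--757, 1978.
\bibitem{zhao} C. Zhao, J. Zhu, and L. Guo, ``On global regulatability of robot manipulators by classical PID,'' arXiv:2609.01207, 2026.
\bibitem{krechetnikov} R. Krechetnikov and J. E. Marsden, ``Dissipation-induced instabilities in finite dimensions,'' \emph{Rev. Mod. Phys.}, vol. 79, pp. 519--553, 2007.
\bibitem{nash} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol. 60, pp. 383--396, 1954.
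\bibitem{whitcomb} L. L. Whitcomb, A. A. Rizzi, and D. E. Koditschek, ``Comparative experiments with a new adaptive controller for robot arms,'' \emph{IEEE Trans. Robot. Autom.}, vol. 9, pp. 59--70, 1993.
\bibitem{rubin} H. Rubin and P. Ungar, ``Motion under a strong constraining force,'' \emph{Comm. Pure Appl. Math.}, vol. 10, pp. 65--87, 1957.
\bibitem{wilson} F. W. Wilson, ``Smoothing derivatives of functions and applications,'' \emph{Trans. Amer. Math. Soc.}, vol. 139, pp. 413--428, 1969.
\end{thebibliography}

\end{document}
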